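\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\tcbset{colback=white,colframe=black,boxrule=0.5pt,arc=2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\re}{Re}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\burn}{\mathsf{b}}
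\newcommand{\cgr}{\mathsf{c_{gr}}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\eb}{e^{O(\beta)}}

\title{\Large Structure learning of quantum Hamiltonians\\ with optimal temperature dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergamaschi recently showed that the interaction graph of an $n$-qubit lattice Hamiltonian, and its coefficients up to error $\eta$, can be learned from $e^{\poly(\beta)}(\beta\eta)^{-2}\polylog(1/\eta)\log n$ copies of its Gibbs state at inverse temperature $\beta$. Yang made the exponent linear in $\beta$ when the graph is known, and asked whether this is possible when it is not. We show that it is.
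\begin{enumerate}
\item Under the same hypotheses, and with the same form of running time, $\eb\beta^{-2}(\eta^{-2}+\log n)\log n$ copies suffice. This is optimal in $n$, $\eta$ and the order of the exponent whenever $\eta\le 1/\sqrt{\log n}$.
\item If all nonzero coefficients have magnitude at least $\hmin$, the sample complexity of recovering the interactions exactly is $e^{\Theta(\beta)}(\beta\hmin)^{-2}\log n$, for all $n$, $\beta$ and $\hmin$.
\item For fixed $\hmin$ and $\beta\ge1$, exact recovery takes $e^{\Theta(\beta)}\log n$ copies on arbitrary bounded-degree graphs, with no lattice assumption.
\end{enumerate}
The main tools are two gentle measurement procedures, which test every conceivable neighborhood of every qubit on one set of copies, and a Newton iteration that needs no neighborhood guessing.
\end{abstract}

\section{Introduction}

How many samples of a thermal state are needed to find out which particles interact? For classical Ising models of bounded degree, with nonzero couplings of magnitude between $\hmin$ and $1$, the answer is known: $\eb\cdot(\beta\hmin)^{-2}\cdot\log n$ samples suffice \cite{VMLC16}, and each of the three factors is needed \cite{SW12}. The first factor is the cost of waiting for a local thermal excitation.

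For non-commuting Hamiltonians at low temperature, most work assumes that the interactions are known and only their coefficients are not \cite{AAKS21,BLMT24,CAN25}. Bergamaschi \cite{Ber26} removed this assumption for lattice Hamiltonians by means of the \emph{stationarity test}. His structure learning algorithm uses a number of copies that is optimal in $n$ and nearly optimal in the accuracy. However, it grows as $e^{\poly(\beta)}$, whereas the lower bound grows as $e^{2\beta}$ \cite{HKT24}. Yang \cite{Yan26} then obtained $\eb$ for known interactions, and posed the case of unknown interactions as an open problem \cite[Section 1.3, Question 4]{Yan26}.

The case of unknown interactions has an obstacle of its own. Testing a guess for the Hamiltonian near one qubit involves a patch of $\poly(\beta)$ qubits. If the geometry is known, one measures that patch directly. If not, there are $n^{\poly(\beta)}$ possible patches, their tests do not commute, and estimating all of them by classical shadows costs $e^{\poly(\beta)}$ however sensitive each test is. In this paper we remove this obstacle, and answer Yang's question for Gibbs states.

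\subsection{Main results}

\paragraph{Setup.} Let $H=\sum_P h_PP$ be an $n$-qubit Hamiltonian whose terms are non-identity Pauli strings of weight at most $\sk$, with $|h_P|\le1$ and at most $\sd$ terms on each qubit. The set of interactions $\Gamma_H=\{P:h_P\neq0\}$ is unknown. As in \cite{Ber26}, $H$ is a \emph{lattice Hamiltonian} if balls of radius $r$ in its interaction graph have size $O(r^{\sD})$. The parameters $\sk,\sd,\sD$ are fixed constants. The learner knows $\beta$ and receives copies of $\rho=e^{-\beta H}/\tr e^{-\beta H}$.

\subsubsection{Lattice Hamiltonians}

\begin{tcolorbox}
\begin{theorem}[Structure learning of lattice Hamiltonians]\label{thm:main}
Fix $\beta>0$ and $\eta\in(0,1)$. Let $H$ be a lattice Hamiltonian with unknown interactions. Let $\hmin\in[0,1]$ be any known lower bound on its nonzero $|h_P|$; the value $\hmin=0$ is allowed. There is an algorithm that uses
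\begin{equation}\label{eq:main}
\frac{\eb}{\beta^2}\cdot O\!\left(\Big(\frac1{\eta^2}+\burn\Big)\log n\right),\qquad
\burn:=\min\big\{\hmin^{-2},\ \log n,\ e^{\poly(\beta)}\big\},
\end{equation}
copies of $\rho$ and, with probability at least $0.99$, outputs $G=\sum_Pg_PP$ with
\[
\Gamma_G\subseteq\Gamma_H\qquad\text{and}\qquad\max_P|g_P-h_P|\le\eta .
\]
Its running time is $n^{\poly(\beta)}$ times a polynomial in the number of copies.
\end{theorem}
\end{tcolorbox}

With $\hmin=0$, the hypotheses, the output guarantee and the form of the running time are those of \cite[Theorem 1.4]{Ber26}. The last entry of $\burn$ shows that Theorem~\ref{thm:main} implies that theorem, without its factor $\polylog(1/\eta)$. The middle entry shows that the exponent is always linear in $\beta$. For example, polynomially many copies now suffice up to $\beta=O(\log n)$. Taking $\eta=\hmin/2$, and using the lower bound of Lemma~\ref{lem:lower}, settles the usual formulation of structure learning.

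\begin{corollary}[Exact recovery]\label{cor:exact}
For every $\beta>0$, $\hmin\in(0,1]$ and $n\ge3$, the number of copies needed to recover $\Gamma_H$ for lattice Hamiltonians is $e^{\Theta(\beta)}\cdot\Theta\big((\beta\hmin)^{-2}\log n\big)$.
\end{corollary}

\begin{remark}[Optimality]
At least $c\,e^{2\beta}(\beta\eta)^{-2}\log n$ copies are necessary for $\eta\le1/3$ (\cite{HKT24}; see Lemma~\ref{lem:lower}). So \eqref{eq:main} is optimal, up to the constant in the exponent, if $\eta\le\hmin$, or $\eta\le1/\sqrt{\log n}$, or $\eta\le e^{-\poly(\beta)}$. In the remaining range it may be too large by a factor of at most $\log n$. We do not improve the running time of \cite{Ber26}. Also, the first two entries of $\burn$ use joint measurements on several copies, while \cite{Ber26,Yan26} measure one copy at a time.
\end{remark}

\subsubsection{Arbitrary bounded-degree graphs}

On an expander, the region that a qubit influences within time $\beta$ already has exponential size. Nevertheless, the exponent in the sample complexity stays linear.

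\begin{tcolorbox}
\begin{theorem}[Exact recovery without a lattice]\label{thm:general}
Fix $\sk$, $\sd$ and $\hmin>0$, and let $\beta\ge1$. For any $H$ as in the setup whose nonzero coefficients have magnitude at least $\hmin$, the set $\Gamma_H$ can be recovered with probability at least $0.99$ from $\eb\log n$ copies of $\rho$, in time $n^{\eb}$. The implied constants depend only on $\sk,\sd,\hmin$.
\end{theorem}
\end{tcolorbox}

\subsection{Discussion and related work}

\paragraph{Hamiltonian learning from thermal states.} At high temperature, optimal parameter learning is due to \cite{HKT24} and structure learning to \cite{LTW26}. The table lists the closest results that hold at all temperatures, for $\beta\ge1$.
\begin{center}
\begin{tabular}{lll}
\hline
 & Interactions & Copies\\ \hline
\cite{CAN25} & known lattice & $e^{\poly(\beta)}\eta^{-2}\polylog(1/\eta)\log n$\\
\cite{Yan26} & known lattice & $\widetilde O(\eb\eta^{-2}\log n)$\\
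\cite{KG26} & known chain & $\eb\eta^{-2}\log n$\\
\cite{Ber26} & unknown lattice & $e^{\poly(\beta)}\eta^{-2}\polylog(1/\eta)\log n$\\
Theorem~\ref{thm:main} & unknown lattice & $\eb(\eta^{-2}+\burn)\log n$\\ \hline
\end{tabular}
\end{center}
For known interactions and $\ell_2$ error, a linear exponent also follows from strong convexity of the log-partition function \cite{SC26}.

We borrow from three of these papers. Guessing neighborhoods, testing them, and thresholding to keep $\Gamma_G\subseteq\Gamma_H$ is the strategy of \cite{Ber26}. The filter of temperature-independent bandwidth and the filtered Pauli twirl are due to \cite{Yan26}; Lemmas~\ref{lem:filter} and~\ref{lem:faithful} are local versions of his estimates. Identity \eqref{eq:ident} is a form of the identifiability equation of \cite{CAN25}, who also introduced rounds that halve the error. We prove all of these in the form we need.

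\paragraph{Shadow tomography.} Aaronson \cite[Proposition 20]{Aar18} observed that $M$ questions with a promise gap can be answered gently on $O(\log M)$ copies. Lemma~\ref{lem:gapped} extends this to OR--AND formulas whose individual tests need not be gapped, in the spirit of the quantum OR bound \cite{HLM17}. Lemma~\ref{lem:local} is a variant of quantum threshold search \cite{AR19,BO21,COPW26} in which an accepted query harms only the queries that fail to commute with it.

It was recently shown that $O(\log^2M/\varepsilon^2)$ copies suffice to estimate $M$ arbitrary observables to error $\varepsilon$ \cite{JHL26,GPSTW26}; see \cite{OM26} for a polynomial-time protocol with a larger power of $\log M$. Together with Lemma~\ref{lem:cert}, these give another route to a polylogarithmic value of $\burn$. They do not give the single logarithm of Corollary~\ref{cor:exact} or Theorem~\ref{thm:general}, and we do not use them.

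\paragraph{Open questions.} Can the term $\burn$ be removed altogether? As far as copies are concerned, this would follow from shadow tomography with $O(\log M)\poly(1/\varepsilon)$ copies. Can $\eb\log n$ copies be combined with single-copy measurements, or with a running time whose degree in $n$ does not depend on $\beta$? Finally, we leave open the part of Yang's question that concerns metastable states \cite{Ber26,WYC26}.

\subsection{Technical overview}

\paragraph{Local certificates.} A \emph{candidate} at qubit $i$ is a guess for $H$ on some set of $\poly(\beta)$ qubits. We attach to it a list of tests. The truncation of $H$ around $i$ passes all of them, and any candidate that passes them has the right coefficients at $i$, up to a loss of $\eb$. It remains to search the $n^{\poly(\beta)}$ candidates with few copies.

\paragraph{A gentle OR of ANDs.} Consider the question: is there a candidate with a large coefficient on $P$ that passes all its tests? If $\hmin>0$, the question has a definite answer, even though many individual tests are borderline. We represent each test by a positive operator, AND by a sum, and OR by a sum of inverses. Because inversion is operator monotone, the resulting measurement errs with exponentially small probability. It therefore barely disturbs the copies, and the same copies serve for every $P$.

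\paragraph{Keeping the damage local.} If $\hmin=0$, some answers are not definite and damage is unavoidable. We build an instrument under which an exponential moment of each test, halved at every overlapping acceptance, is a supermartingale. So we only need that no qubit lies in many accepted candidates. This could fail, since long-range order can make one qubit look like a neighbor of many others. Online load balancing prevents it.

\paragraph{A Newton step.} The searches are only used to reach accuracy $e^{-O(\beta)}$. From there, a two-time correlation function of the current guess approximates $g_P-h_P$ for every $P$, including terms not yet discovered. We measure all of these functions together, spending geometrically fewer copies on their long-range parts. This gives the rate $\eta^{-2}\log n$ with no further logarithms.

\paragraph{Beyond lattices.} For Theorem~\ref{thm:general} we express the energy that a local operator injects as a maximum of expectation values. A Gaussian smoothing changes this maximum only by a small constant, and lets us find a near-maximizer within radius $O(\beta)$.

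\section*{Organization}

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:test} constructs the certificates and Section~\ref{sec:gentle} the two measurement procedures. Sections~\ref{sec:warm} and~\ref{sec:newton} prove Theorem~\ref{thm:main}, and Section~\ref{sec:general} proves Theorem~\ref{thm:general}. Locality estimates are in Appendix~\ref{app:loc}, and the lower bound is in Appendix~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} Let $n\ge2$, and let $\CP$ be the set of non-identity Pauli strings $P$ of weight $|P|\le\sk$. We write $P\ni j$ if $j\in\supp P$. For complex $z$, let $\tau^G_z(X)=e^{\ii zG}Xe^{-\ii zG}$. The KMS inner product is $\langle X,Y\rangle_\rho=\tr[X^\dagger\rho^{1/2}Y\rho^{1/2}]$, and its norm is $\|X\|_\rho=\|\rho^{1/4}X\rho^{1/4}\|_2$. For an operator, $\re X=(X+X^\dagger)/2$. If $V$ is a uniformly random Pauli string on a set $S$, the \emph{twirl} $X\mapsto\BE_V VXV$ deletes exactly the Pauli components of $X$ that act nontrivially on $S$.

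The letter $C$ denotes constants that depend only on the parameters in Definition~\ref{def:ham}. Integrals and gates can be computed to any inverse-polynomial precision within our time bounds, and we treat them as exact.

\begin{remark}[Rescaling]\label{rmk:rescale}
We assume $\beta\ge1$ in all upper bounds. For $\beta<1$, Theorem~\ref{thm:main} follows by learning $\beta H$ at inverse temperature $1$, where $\burn=O(1)$, to accuracy $\beta\eta$.
\end{remark}

\subsection{Hamiltonians and Lieb--Robinson bounds}

For $G=\sum_{P\in\CP}g_PP$, two qubits are adjacent if they lie in a common term. Let $\dist_G$ be the graph distance, which may be infinite, and let $\sB_G(i,r)$ be the ball of radius $r$ around $i$. The distance to a Pauli string is the distance to its support. The \emph{degree} of $G$ is the largest number of terms on one qubit.

\begin{definition}\label{def:ham}
Fix integers $\sk,\sd,\cgr\ge2$ and $\sD\ge1$. We call $G$ a \emph{bounded-degree Hamiltonian} if it has degree at most $\sd$ and all $|g_P|\le1$. It is a \emph{lattice Hamiltonian} if in addition $|\sB_G(i,r)|\le\cgr(1+r)^{\sD}$ for all $i$ and all $r\ge0$.
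\end{definition}

Up to a change of constants, this contains the class considered in \cite{Ber26}.

\begin{definition}
$G$ is an \emph{$\eta$-estimate} of $H$ if $|g_P|\le|h_P|$ and $|g_P-h_P|\le\eta$ for all $P$.
\end{definition}

An estimate satisfies $\Gamma_G\subseteq\Gamma_H$, so it is a lattice Hamiltonian if $H$ is. Let $\soft_\alpha(y)=\operatorname{sign}(y)\max(|y|-\alpha,0)$. Then
\begin{equation}\label{eq:soft}
|y-h|\le\alpha\quad\Longrightarrow\quad|\soft_\alpha(y)|\le|h|\ \text{ and }\ |\soft_\alpha(y)-h|\le2\alpha .
\end{equation}

\begin{lemma}[Lieb--Robinson bound, see \cite{HK06}]\label{lem:LR}
For each $\gamma>0$ there is $v_\gamma\ge1$, depending only on $\gamma,\sk,\sd$, with the following property. If $G$ is a bounded-degree Hamiltonian and $X,Y$ are supported on $S,S'$, then
$\|[Y,\tau_t^G(X)]\|\le2|S|\,\|X\|\,\|Y\|\,e^{v_\gamma|t|-\gamma\dist_G(S,S')}$ for all real $t$.
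\end{lemma}

\begin{definition}
Let $\lambda=1/(2v_1\beta)$. A Hermitian $U=\sum_{P\in\CP}u_PP$ is \emph{$E$-bounded around $S$ in $G$} if it has degree at most $2\sd$ and $|u_P|\le Ee^{\lambda\dist_G(S,P)}$ for all $P$ at finite distance from $S$.
\end{definition}

\subsection{A filter of constant bandwidth}

For $\Omega\ge1$, define the entire function
\[
\kappa(z)\propto\Big(\frac{\sin\Omega z}{\Omega z}\Big)^{2\sD+4}e^{-z^2/\beta},
\]
normalized to be a probability density on $\mathbb R$. Let
\begin{equation}\label{eq:filter}
\hat X_G(z)=\int_{\mathbb R}\kappa(s-z)\,\tau^G_s(X)\rd s,\qquad \hat X_G=\hat X_G(0).
\end{equation}
Then $\hat X_G(z)=\tau_z^G(\hat X_G)$, since both sides are entire and agree for real $z$.

\begin{lemma}[Filter estimates]\label{lem:filter}
Let $G$ be a lattice Hamiltonian. Let $X$ have norm at most $1$ and be supported on a set $S$ of at most $2\sk\sd$ qubits, and let $U$ be $E$-bounded around $S$ in $G$.
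\begin{enumerate}
\item[(a)] $\|\hat X_G\|\le1$, $\ \|\hat X_G-X\|\le C/\Omega$, and $\|[U,\hat X_G-X]\|\le CE/\Omega$.
\item[(b)] If $z=t+\ii y$ with $|y|\le\beta/2$, then $\|\hat X_G(z)\|\le e^{C\Omega\beta}$, and both $\|[U,\hat X_G(z)]\|$ and $\|\hat X_G(z)-\hat X_{G-U}(z)\|$ are at most $e^{C\Omega\beta}Ee^{|t|/\beta}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:loc}. The constants $C$ do not depend on $\Omega$ or $\beta$. We fix $\Omega$ to be a constant large enough for Lemmas~\ref{lem:faithful} and~\ref{lem:round}, and from now on write $\eb$ for $e^{C\Omega\beta}$.

\section{The stationarity test and local certificates}\label{sec:test}

Throughout Sections~\ref{sec:test}, \ref{sec:warm} and~\ref{sec:newton}, $H$ is a lattice Hamiltonian.

\subsection{The test}

We use a variant of the stationarity test of \cite{Ber26} that is built directly from the filter \eqref{eq:filter}. Let $w(z)=\tanh(\pi z/\beta)$ and $\mu(t)=1/(\beta\cosh(2\pi t/\beta))$.

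\begin{definition}
For a qubit $j$, a Hermitian $O$ and a guess $G$, let $\Test_j[O,G]=\tr[\rho\,T_j[O,G]]$, where
\[
T_j[O,G]=\sum_{A}\re\int_{\mathbb R}\ii\,w(z)\,\hat A_G(z)^\dagger\,[O,\hat A_G(z)]\,\mu(t)\rd t,\qquad z=t+\ii\beta/4,
\]
and $A$ runs over the three Pauli operators on $j$.
\end{definition}

The test is linear in $O$. We have $|w(z)|=1$ on the line of integration, so $\|T_j[P,G]\|\le T_{\max}$ for some $1\le T_{\max}\le\eb$.

Given an accuracy $\alpha\in(0,1]$ and a sufficiently large constant $C_1$, set
\[
\zeta=\frac{\alpha\,e^{-C_1\beta}}{\ln^{\sD}(e/\alpha)},\qquad
\ell=\Big\lceil\frac2\lambda\ln\frac1\zeta\Big\rceil,\qquad R=\ell^2+\ell+1,\qquad m=\cgr(1+R)^{\sD}.
\]
Thus $m=\poly(\beta,\log(1/\alpha))$. If $\alpha=e^{-O(\beta)}$, then $m=O(\beta^{4\sD})$.

\begin{definition}
A \emph{candidate at $i$} is a pair $(J,G)$, where $J\ni i$ is a set of at most $m$ qubits and $G$ is a lattice Hamiltonian supported on $J$ with coefficients in $\zeta^2\mathbb Z$. Its \emph{value} is
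\[
\val_i(G)=\max_{j\in\sB_G(i,\ell^2)}\ \max_{P\in\CP}\ |\Test_j[P,G]| .
\]
\end{definition}

There are at most $n^m$ choices of $J$, and $G$ has at most $\sd m$ terms. Hence the total number of candidates, and of their tests, is $n^{\poly(m)}$. The main result of this section is the following.

\begin{lemma}[Local certificates]\label{lem:cert}
For every qubit $i$:
\begin{enumerate}
\item \emph{(Completeness)} There is a candidate $(J_i^*,G_i^*)$ with $J^*_i=\sB_H(i,R)$ and value at most $\zeta$, whose coefficients on all $P\ni i$ are within $\zeta^2$ of $h_P$.
\item \emph{(Soundness)} If $\val_i(G)\le3\zeta$, then $|g_P-h_P|\le\alpha$ for all $P\ni i$. This remains true if the value is computed only from the tests with $P\in\Gamma_G\cup\Gamma_H$.
\end{enumerate}
\end{lemma}

\subsection{Positivity and faithfulness}

The first lemma plays the role that the Fisher information plays in \cite{Ber26}.

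\begin{lemma}[Positivity]\label{lem:pos}
$\Test_j[O,H]=0$ for every Hermitian $O$. For any $G$, with $U=G-H$,
\[
\Test_j[U,G]\ge\frac\beta{4\pi}\sum_A\big\|[U,\hat A_G]\big\|_\rho^2 .
\]
\end{lemma}

\begin{proof}
Fix $A$. Let $c(z)=\tau^H_{-z}(\hat A_G(z))$ and $c_O(z)=\tau^H_{-z}(\ii[O,\hat A_G(z)])$, so that $c'=c_U$. These are finite sums of exponentials with real frequencies, hence bounded and analytic on the strip $|\operatorname{Im}z|\le\beta/4$. The map $w$ takes the interior of this strip conformally onto the unit disc. It carries the measure $\mu(t)\rd t$ on the two boundary lines to normalized arc length, and we write $\oint$ for the integral against this measure.

For $z=t+\ii\beta/4$ we have $\rho^{1/4}\tau^H_{-z}(X)\rho^{1/4}=\tau^H_{-t}(X\rho^{1/2})$. Therefore, on the upper line,
\[
\langle c,c_O\rangle_\rho=\ii\tr\big[\rho\,\hat A_G(z)^\dagger[O,\hat A_G(z)]\big].
\]
Replacing $z$ by $\bar z$ replaces $c$ and $c_O$ by their adjoints, and so conjugates $\langle c,wc_O\rangle_\rho$. It follows that $A$ contributes $\frac12\re\oint\langle c,wc_O\rangle_\rho$ to $\Test_j[O,G]$.

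If $G=H$, then $c$ is constant. The integral then vanishes by the mean value property, because $w(0)=0$.

For the inequality, expand $c=\sum_{r\ge0}c_rw^r$. Since $w'=\frac\pi\beta(1-w^2)$, we have $wc'=\frac\pi\beta\sum_rrc_r(w^r-w^{r+2})$. Parseval's identity gives
\[
\re\oint\langle c,wc'\rangle_\rho=\frac\pi\beta\lim_{L\to\infty}\Big(\sum_{r=1}^Lr\|c_r\|_\rho^2-\sum_{r=3}^L(r-2)\re\langle c_r,c_{r-2}\rangle_\rho\Big).
\]
Bound each cross term by $\frac12(\|c_r\|_\rho^2+\|c_{r-2}\|_\rho^2)$. Each $\|c_r\|^2_\rho$ with $1\le r\le L$ is left with a coefficient of at least $\frac12$, so the right side is at least $\frac{\pi}{2\beta}\|c_1\|_\rho^2$. Finally, $\frac\pi\beta c_1=c'(0)=\ii[U,\hat A_G]$.
\end{proof}

\begin{lemma}[Faithfulness, after \cite{Yan26}]\label{lem:faithful}
Let $G$ be a lattice Hamiltonian, and let $U=G-H$ be $E$-bounded around $j$ in $G$. Then
\[
\max_{P\ni j}|u_P|\le E/2+\eb\,\Test_j[U,G]^{1/2}.
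\]
\end{lemma}

\begin{proof}
Let $P\ni j$ be a term of $U$, and let $A$ be a Pauli operator on $j$ that anticommutes with $P$. Let $S$ be the union of the supports of the terms of $U$ on $j$, so $|S|\le2\sk\sd$. The operator $[U,A]$ is supported on $S$, has norm at most $4\sd E$, and has coefficient $2u_P$ on $PA$. Twirling over $S$ gives
\[
2u_P=\BE_V\tr\big[\rho\,X[U,A]V\big],\qquad X=VAP .
\]
Replace $X$ and $V$ by $\hat X_H$ and $\hat V_H$, and then $[U,A]$ by $Z=[U,\hat A_G]$. By Lemma~\ref{lem:filter}(a) this changes the right side by at most $CE/\Omega$, which is at most $E$ for large $\Omega$. Next,
\[
\hat V_H\,\rho\,\hat X_H=\rho^{1/4}\,\hat V_H(-\ii\beta/4)\,\rho^{1/2}\,\hat X_H(\ii\beta/4)\,\rho^{1/4}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:filter}(b), $|\tr[\rho\hat X_HZ\hat V_H]|\le\eb\|Z\|_\rho$. Lemma~\ref{lem:pos} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}

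\begin{proof}
Note that $e^{-\lambda\ell}\le\zeta^2$ and $1/\ell\le\lambda$.

\medskip\noindent\textbf{Completeness.} Form $G_i^*$ by keeping the terms of $H$ that meet $\sB_H(i,\ell^2+\ell)$ and rounding their coefficients toward zero. Every tested qubit $j$ lies in $\sB_H(i,\ell^2)$, so all terms within distance $\ell$ of $j$ were kept. Thus $H-G^*_i$ is $\zeta^2$-bounded around $j$ in $H$. Lemma~\ref{lem:filter}(b) and $\int\mu(t)e^{|t|/\beta}\rd t\le C$ give
\[
|\Test_j[P,G_i^*]-\Test_j[P,H]|\le\eb\zeta^2\le\zeta
\]
for large $C_1$. The second test vanishes by Lemma~\ref{lem:pos}.

\medskip\noindent\textbf{Soundness.} We use a maximum principle. Let $U=G-H$, and define
\[
u(j)=\max_{P\ni j}|u_P|,\qquad\psi(j)=\exp\big(\min\{\dist_G(i,j),\ell^2\}/\ell\big).
\]
Let $j$ maximize $u(j)/\psi(j)$, and put $E=u(j)$. Then $u(i)\le E/\psi(j)$. If $\dist_G(i,j)>\ell^2$, this gives $u(i)\le2e^{-\ell}\le\alpha$.

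Otherwise $j$ is a tested qubit. The function $\ln\psi$ is $(1/\ell)$-Lipschitz, so maximality gives $|u_P|\le Ee^{\dist_G(j,P)/\ell}$. In particular $U$ is $E$-bounded around $j$ in $G$, and Lemma~\ref{lem:faithful} yields $E^2\le\eb\Test_j[U,G]$.

Split the terms of $U$ by their distance from $j$ in $G$. At most $C\ell^{\sD}$ are within distance $\ell$. Each of these has $|u_P|\le eE$ and a test of magnitude at most $3\zeta$. The sum of the others is $2\zeta^2$-bounded around $j$, so it contributes at most $\eb\zeta^2$ by Lemma~\ref{lem:filter}(b). Hence $E^2\le\eb(\ell^{\sD}\zeta E+\zeta^2)$, and
\[
u(i)\le E\le\eb\ell^{\sD}\zeta .
\]
The factor $\eb$ does not depend on $C_1$, and $\ell\le CC_1\beta^2\ln(e/\alpha)$. So the right side is at most $\alpha$ for large $C_1$.
\end{proof}

\section{Measuring all the tests on the same copies}\label{sec:gentle}

In this section $\sigma$ is an arbitrary state and $\theta\in(0,1)$. A \emph{query} $\CQ$ is a nonempty finite set of observables of norm at most $1$. It is \emph{good} if $\tr[\sigma O]\le\theta$ for all $O\in\CQ$, and \emph{bad} if $\tr[\sigma O]>3\theta$ for some $O\in\CQ$. It may be neither. On $N$ copies we write $\bar O=\sum_{c=1}^NO^{(c)}$ and $\langle X\rangle=\tr[\sigma^{\otimes N}X]$. We repeatedly use that $0<X\le Y$ implies $Y^{-1}\le X^{-1}$.

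\subsection{Questions with a definite answer}

Call a family of queries \emph{positive} if it contains a good query, and \emph{negative} if all its queries are bad.

\begin{lemma}[A gentle OR of ANDs]\label{lem:gapped}
Let $\CF_1,\CF_2,\dots$ be nonempty families of queries, each positive or negative, with at most $M$ observables in total, counted with multiplicity. Then $N=O(\theta^{-2}\log(M/\delta))$ copies suffice to classify all the families, with probability at least $1-\delta$. The measurement touches only the qubits on which the observables act.
\end{lemma}

\begin{proof}
Let $\varepsilon=\delta/(4M^3)$, and choose $N$ so that $e^{-N\theta^2/2}\le\varepsilon^2$. Let $\Pi_O$ project onto $\bar O>2N\theta$, and let $L_O=\varepsilon^{-1}\Pi_O+\varepsilon(1-\Pi_O)$. By Hoeffding's inequality, $\langle L_O\rangle\le2\varepsilon$ if $\tr[\sigma O]\le\theta$, and $\langle L_O^{-1}\rangle\le2\varepsilon$ if $\tr[\sigma O]>3\theta$. For a family $\CF$, define
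\[
\Lambda_\CQ=\sum_{O\in\CQ}L_O,\qquad\Xi=\sum_{\CQ\in\CF}\Lambda_\CQ^{-1},\qquad
E_+=\frac{\Xi}{1+\Xi},\qquad E_-=\frac1{1+\Xi}.
\]
If $\CQ\in\CF$ is good, then $E_-\le\Xi^{-1}\le\Lambda_\CQ$, so $\langle E_-\rangle\le2M\varepsilon$. If every $\CQ\in\CF$ is bad, witnessed by $O_\CQ$, then $E_+\le\Xi\le\sum_\CQ L_{O_\CQ}^{-1}$, so $\langle E_+\rangle\le2M\varepsilon$.

Measure with the isometry $\sum_\pm E_\pm^{1/2}\otimes|\pm\rangle$, and let $|\Phi\rangle$ purify $\sigma^{\otimes N}$. Since $E_\pm^{1/2}\ge E_\pm$, the image of $|\Phi\rangle$ is within distance $\sqrt{4M\varepsilon}$ of $|\Phi\rangle|\text{correct answer}\rangle$. Apply the isometries of all the families in turn. The distances add, so the probability of any wrong answer is at most $M^2\cdot4M\varepsilon=\delta$.
\end{proof}

\subsection{Threshold search with local damage}

Two queries \emph{conflict} if some observable of one does not commute with some observable of the other.

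\begin{lemma}[Local threshold search]\label{lem:local}
Fix a collection of queries with at most $M$ observables in total, and let $K\ge0$. With $N=O(\theta^{-2}(K+\log(M/\delta))^2)$ copies one can accept or reject up to $M$ adaptively chosen queries from the collection, so that the following holds with probability at least $1-\delta$. Every query that conflicts with at most $K$ previously accepted queries is accepted if it is good, and rejected if it is bad.
\end{lemma}

The total number of accepted queries is not restricted. In our application it is $n$.

\begin{proof}
Let $s=1/(4\sqrt N)$ and $L_O=\exp(s(\bar O-2N\theta))$. Call an operator of the form $F=L_{O'}^{\pm1}$ a \emph{monitor}.

\medskip\noindent\textbf{Step 1: An operator inequality.} We claim that for $L=L_O$ and every monitor $F$,
\begin{equation}\label{eq:LF}
L^{1/2}FL^{1/2}\le LF+FL .
\end{equation}
This is equivalent to $W+W^\dagger\ge1$ for $W=F^{-1/2}L^{1/2}FL^{-1/2}F^{-1/2}$. With $B=\pm O'$, we have $W=W_1^{\otimes N}$, where
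\[
W_1=1+e^{-sB/2}\,[e^{sO/2},e^{sB}]\,e^{-sO/2}e^{-sB/2}.
\]
The commutator has norm at most $2(e^{s/2}-1)(e^s-1)$, so $\|W_1-1\|\le s^2e^{3s}\le3s^2$. Hence $\|W-1\|\le e^{3/16}-1<1/2$, which proves \eqref{eq:LF}.

\medskip\noindent\textbf{Step 2: The instrument.} For efficiency we first cap the norm of $L$. Let $\varepsilon=\delta/(4M)$, $Y=(1+\varepsilon L)^{-1}$ and $\tilde L=LY$. Then $\tilde L=V_1^2+V_2^2$, with $V_1=L^{1/2}Y$ and $V_2=\sqrt\varepsilon LY$. By \eqref{eq:LF},
\[
\tilde LF+F\tilde L=Y(LF+FL+2\varepsilon LFL)Y\ge V_1FV_1+V_2FV_2 .
\]
For a query $\CQ$, let $\Lambda=\sum_{O\in\CQ}\tilde L_O$, and let $V$ run over the operators $V_1,V_2$ of all $O\in\CQ$. Then $\sum_VV^2=\Lambda$ and $\sum_VVFV\le\Lambda F+F\Lambda$. With $Z=(1+\Lambda)^{-1}$, we use the Kraus operators
\[
\text{reject: }\ \Lambda Z,\qquad\qquad\text{accept: }\ Z\ \text{ and all }\ \sqrt2\,VZ .
\]
They form an instrument because $Z(\Lambda^2+1+2\Lambda)Z=1$. In the Heisenberg picture, every monitor satisfies
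\begin{equation}\label{eq:super}
\mathsf{Rej}^\dagger[F]+\tfrac12\mathsf{Acc}^\dagger[F]
=Z\Big(\Lambda F\Lambda+\tfrac12F+\sum_VVFV\Big)Z\le Z(1+\Lambda)F(1+\Lambda)Z=F .
\end{equation}

\medskip\noindent\textbf{Step 3: A supermartingale.} Fix a query $\CQ$ and a monitor $F=L_O^{\pm1}$ with $O\in\CQ$. Let $\sigma_t$ be the state of the copies given the first $t$ queries and answers. Let $k_t$ count the accepted queries among these that conflict with $\CQ$. Then $2^{-k_t}\tr[F\sigma_t]$ is a supermartingale. For a conflicting query this is \eqref{eq:super}. For any other query, $F$ commutes with all the Kraus operators.

If $\CQ$ is good, its rejecting POVM element is $\Lambda^2Z^2\le\Lambda\le\sum_{O\in\CQ}L_O$. If $\CQ$ is bad, witnessed by $O$, its accepting POVM element is
\[
(1+2\Lambda)Z^2\le2\Lambda^{-1}\le2\tilde L_O^{-1}=2\varepsilon+2L_O^{-1}.
\]
By Hoeffding's lemma, each monitor in these two bounds has $\langle F\rangle\le e^{-sN\theta+Ns^2/2}\le2e^{-\theta\sqrt N/4}$. Therefore
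\[
\BE\big[\mathbf 1_{k_t\le K}\tr[F\sigma_t]\big]\le2^{K+1}e^{-\theta\sqrt N/4}.
\]
Sum over the steps $t$ and the pairs $(\CQ,O)$. The failure probability is at most $2M\varepsilon+M^22^{K+2}e^{-\theta\sqrt N/4}$, which is at most $\delta$ for the stated $N$.
\end{proof}

\begin{remark}[Implementation]\label{rmk:impl}
Suppose each observable is given as a matrix on at most $m'$ qubits. Then both procedures run in time $\poly(2^{m'},M,N,1/\delta)$. A bounded function of $\bar O$ can be block-encoded by diagonalizing $O$ on each copy and adding the eigenvalues. The Kraus operators are built from such functions, of norm at most $1/\varepsilon$, by a constant number of layers of sums, products, inverses and square roots. The last two are applied only to positive operators with spectrum in $[\poly(\varepsilon/M),\poly(M/\varepsilon)]$. Standard block-encoding arithmetic \cite{GSLW19} thus gives each measurement isometry with polynomial subnormalization, which oblivious amplitude amplification removes.
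\end{remark}

\section{Learning the structure to coarse accuracy}\label{sec:warm}

\begin{theorem}[Warm start]\label{thm:warm}
Let $\alpha=e^{-C_2\beta}$ for any fixed $C_2>0$. A $4\alpha$-estimate of $H$ can be found with probability at least $0.995$ from $\eb\,\burn\log n$ copies in time $n^{\poly(\beta)}$, where $\burn=\min\{\hmin^{-2},\log n,e^{O(\beta^{4\sD})}\}$.
\end{theorem}

We give one algorithm for each entry of $\burn$, and run the one whose entry is smallest. Let $\delta=10^{-3}$. The query of a candidate at $i$ consists of the observables $\pm T_j[P,G]/T_{\max}$ for $j\in\sB_G(i,\ell^2)$ and $P\in\CP$, with $\theta=\zeta/T_{\max}$. By Lemma~\ref{lem:cert}, the query of $(J^*_i,G^*_i)$ is good, and a candidate whose query is not bad is accurate at $i$.

Write $P=P_{\rm in}\otimes P_{\rm out}$ for the parts of $P$ inside and outside $J$. Since $\hat A_G(z)$ is supported on $J$,
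\begin{equation}\label{eq:factor}
T_j[P,G]=T_j[P_{\rm in},G]\otimes P_{\rm out}.
\end{equation}
In particular each test acts on at most $m+\sk$ qubits, and vanishes if $P$ misses $J$. In all three cases below $m=\poly(\beta)$, so the running time follows from the number of candidates and Remark~\ref{rmk:impl}.

\subsection{The case $\burn=\hmin^{-2}$}

\noindent\textbf{Finding the interactions.} Use candidates for the accuracy $\alpha'=\hmin/3$. For each $P\in\CP$ choose a qubit $i\in\supp P$, and let $\CF_P$ consist of the queries of all candidates at $i$ with $|g_P|\ge2\alpha'$. If $h_P=0$, then $\CF_P$ is negative by soundness. If $h_P\ne0$, then $\CF_P$ contains the query of $(J^*_i,G_i^*)$, so it is positive. Lemma~\ref{lem:gapped} therefore finds $\Gamma_H$ from
\[
O\big(T_{\max}^2\zeta^{-2}\poly(m)\log n\big)=\eb\hmin^{-2}\log n
\]
copies. Here we used $\log(1/\hmin)\le\poly(\beta)$, which holds because $\hmin^{-2}$ is the smallest entry of $\burn$.

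\medskip\noindent\textbf{Finding the coefficients.} Now use candidates for the accuracy $\alpha$. The sets $J_i^*$ are known at this point. For $P\in\Gamma_H$ and $x\in\alpha\mathbb Z\cap[-1,1]$, let $\CF_{P,x}$ consist of the queries of the candidates $(J_i^*,G)$ with $|g_P-x|\le\alpha$. In each query keep only the tests of Pauli strings in $\Gamma_G\cup\Gamma_H$ that meet $J_i^*$. This family is positive for some $x$, and negative whenever $|x-h_P|>2\alpha$.

Apply the measurement of Lemma~\ref{lem:gapped} to each family separately, with failure probability $\delta\alpha/(3\sd n)$. It acts within $\sB_H(i,R+1)$, so it overlaps at most $Cm/\alpha=\eb$ of the other measurements. A greedy coloring splits the measurements into $\eb$ groups with disjoint supports, and each group receives $\eb\log n$ fresh copies. Measurements on disjoint qubits do not affect each other's marginal distributions. For each $P$, any $x$ reported as positive is within $2\alpha$ of $h_P$. Applying $\soft_{2\alpha}$ gives a $4\alpha$-estimate by \eqref{eq:soft}.

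\subsection{The case $\burn=\log n$}

\noindent\textbf{Removing distant conflicts.} The factors $P_{\rm out}$ in \eqref{eq:factor} make the queries of far-apart candidates conflict, so we first make these factors classical. On each copy, select each qubit independently with probability $1/(2m)$. Measure each selected qubit in a uniformly random Pauli basis, and store the selection, bases and outcomes in classical registers. Let $\sigma$ be the resulting state of the qubits and registers.

For a candidate $(J,G)$ and a string $P$, define a function $\chi$ of the registers. If no qubit of $J$ was selected, and every qubit of $P_{\rm out}$ was measured in the basis given by $P_{\rm out}$, then $\chi$ is the product of those outcomes. Otherwise $\chi=0$. Then
\[
\tr\big[\sigma\,(T_j[P_{\rm in},G]\otimes\chi)\big]=q\,\Test_j[P,G],\qquad
q=\Big(1-\frac1{2m}\Big)^{|J|}(6m)^{-|P_{\rm out}|}\ge q_0:=\tfrac12(6m)^{-\sk}.
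\]
We use the observables $\pm\frac{q_0}{qT_{\max}}T_j[P_{\rm in},G]\otimes\chi$, with $\theta=q_0\zeta/T_{\max}=e^{-O(\beta)}$. This does not change which queries are good or bad. Now candidates with disjoint sets $J$ do not conflict.

\medskip\noindent\textbf{Balancing the load.} We order the candidates by the exponential prices used in online load balancing \cite{AAFPW97}.

\begin{algorithm}[H]
\caption{Load-balanced search}
\begin{algorithmic}[1]
\State Set $\operatorname{load}(j)\gets0$ for every qubit $j$.
\For{$i=1,\dots,n$}
\State Sort the candidates $(J,G)$ at $i$ by increasing price $\sum_{j\in J}(1+\frac1{2m})^{\operatorname{load}(j)}$.
\State Submit their queries to Lemma~\ref{lem:local} in this order, until some $(J_i,G_i)$ is accepted.
\State Increase $\operatorname{load}(j)$ by one for each $j\in J_i$.
\EndFor
\State For each $P$, take its coefficient in $G_i$ for some $i\in\supp P$, and apply $\soft_\alpha$.
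\end{algorithmic}
\end{algorithm}

Suppose that so far no good query has been rejected and no bad query accepted. Let $\Psi=\sum_j(1+\frac1{2m})^{\operatorname{load}(j)}$. Round $i$ increases $\Psi$ by $\frac1{2m}$ times the price of $J_i$. That price is at most the price of $J_i^*$, because the query of $(J^*_i,G^*_i)$ is good. Prices only increase, and each qubit lies in at most $m$ of the balls $J^*_i$. Summing over the completed rounds gives $\Psi\le n+\Psi/2$. Thus $\Psi\le2n$, and every load is at most $4m\ln(2n)$.

Consequently the next query conflicts with at most $K=4m^2\ln(2n)$ accepted queries. By Lemma~\ref{lem:local} with this $K$ and induction, with probability at least $1-\delta$ no error ever occurs. The output is then a $2\alpha$-estimate. The number of copies is $O(\theta^{-2}(K+\log M)^2)=\eb\log^2n$.

\subsection{The case $\burn=e^{O(\beta^{4\sD})}$}

Here we use classical shadows, as in \cite{Ber26}. Each test is a combination of at most $4^{m+\sk}$ Pauli strings of weight at most $m+\sk$, with coefficients at most $T_{\max}$ in magnitude. Random single-qubit Pauli measurements estimate $M$ strings of weight at most $r$ to error $\varepsilon$ from $O(3^r\varepsilon^{-2}\log(M/\delta))$ copies \cite{HKP20}. So $e^{O(m)}\log n$ copies give every value $\val_i(G)$ within $\zeta$. For each $i$, choose a candidate with estimated value at most $2\zeta$, and apply $\soft_\alpha$ as before. This completes the proof of Theorem~\ref{thm:warm}.\qed

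\section{From coarse to high accuracy}\label{sec:newton}

\begin{theorem}[Refinement]\label{thm:refine}
There is a constant $C_2$ with the following property. Given a $4e^{-C_2\beta}$-estimate of $H$, an $\eta$-estimate can be found with probability at least $0.995$ from $\eb\eta^{-2}\log n$ copies, measured one at a time, in time $\poly(n,e^\beta,1/\eta)$.
\end{theorem}

Theorems~\ref{thm:warm} and~\ref{thm:refine}, with Remark~\ref{rmk:rescale}, prove Theorem~\ref{thm:main}.

\subsection{The algorithm}

Let $p(t)=\frac\pi{2\beta}\cosh^{-2}(\pi t/\beta)$ and $z_\pm=t\pm\ii\beta/2$. For $P\in\CP$, let $V$ be a uniformly random Pauli string on $\supp P$, let $X=VP$, and define
\begin{equation}\label{eq:step}
\Step_P[G]=\frac1\beta\,\BE_V\int_{\mathbb R}p(t)\,\tr\Big[\hat X_G(z_+)\big(\rho\,\hat V_G(z_-)-\hat V_G(z_+)\,\rho\big)\Big]\rd t .
\end{equation}
Let $\sa=16\sd$. In a round at scale $\varepsilon$, we maintain the invariant
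\begin{equation}\label{eq:inv}
|g_P|\le|h_P|\quad\text{and}\quad|g_P-h_P|\le\varepsilon\,\sa^{-|P|}\qquad\text{for all }P\in\CP .
\end{equation}

\begin{algorithm}[H]
\caption{One round at scale $\varepsilon$}\label{alg:round}
\begin{algorithmic}[1]
\State On fresh copies, compute estimates $s_P$ of $\re\Step_P[G]$ within $\varepsilon\sa^{-\sk}/16$, for all $P\in\CP$.
\State For all $P\in\CP$, set $g_P\gets\soft_{\varepsilon\sa^{-|P|}/4}(g_P-s_P)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}[One round]\label{lem:round}
There is $\varepsilon_0=e^{-O(\beta)}$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm~\ref{alg:round} turns \eqref{eq:inv} at scale $\varepsilon$ into \eqref{eq:inv} at scale $\varepsilon/2$.
\end{lemma}

\begin{proof}
Let $U=G-H$. It is $\varepsilon$-bounded around every set in $G$.

\medskip\noindent\textbf{An exact identity.} The Fourier transform of $p$ is $\int p(t)e^{\ii\nu t}\rd t=\frac{\beta\nu/2}{\sinh(\beta\nu/2)}$. Hence every finite sum $c(z)$ of exponentials with real frequencies satisfies $\int p(t)(c(z_+)-c(z_-))\rd t=\ii\beta c'(0)$. Apply this to
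\[
c(z)=\tr\big[\rho\,\hat X_H(z)\hat V_G(z)\big]=\tr\big[\rho\,\hat X_H\,\tau^H_{-z}(\hat V_G(z))\big],
\]
and use the KMS relation $\rho\,\hat X_H(z_-)=\hat X_H(z_+)\rho$. The result is
\begin{equation}\label{eq:ident}
\tr\big[\rho\,\hat X_H[U,\hat V_G]\big]=\frac1\beta\int p(t)\tr\big[\hat X_H(z_+)\,\Delta(t)\big]\rd t,\qquad
\Delta(t)=\rho\,\hat V_G(z_-)-\hat V_G(z_+)\rho .
\end{equation}

\medskip\noindent\textbf{Approximating both sides.} By the KMS relation, $\Delta(t)$ vanishes if $G$ is replaced by $H$. So Lemma~\ref{lem:filter}(b) bounds both $\|\Delta(t)\|_1$ and $\|\hat X_G(z_+)-\hat X_H(z_+)\|$ by $\eb\varepsilon e^{|t|/\beta}$. Since $\int p(t)e^{2|t|/\beta}\rd t\le C$, the average over $V$ of the right side of \eqref{eq:ident} is within $\eb\varepsilon^2$ of $\Step_P[G]$.

By Lemma~\ref{lem:filter}(a), the left side of \eqref{eq:ident} is within $C\varepsilon/\Omega$ of $\tr[\rho X[U,V]]$. Twirling gives
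\begin{equation}\label{eq:twirl}
\BE_V\,VP[U,V]=\BE_V\,V(PU)V-(\BE_V\,VPV)\,U=\sum_Qu_{P\otimes Q}\,Q ,
\end{equation}
where $Q$ runs over the Pauli strings outside the twirled set, including the identity. All terms of $U$ lie in $\Gamma_H$. So at most $\sd$ summands have $Q\neq I$, and each of these has weight at least $|P|+1$. Altogether,
\[
|\Step_P[G]-u_P|\le\sd\,\varepsilon\sa^{-|P|-1}+C\varepsilon/\Omega+\eb\varepsilon^2 .
\]

\medskip\noindent\textbf{Choosing constants.} The first term equals $\varepsilon\sa^{-|P|}/16$. We choose $\Omega$, and then $\varepsilon_0$, so that each of the other two is at most $\varepsilon\sa^{-\sk}/16$. Adding the estimation error gives $|g_P-s_P-h_P|\le\varepsilon\sa^{-|P|}/4$. The claim follows from \eqref{eq:soft}.
\end{proof}

\subsection{Sample and time complexity}

\begin{lemma}[Measuring all two-time correlations]\label{lem:corr}
Let $G$ be a known lattice Hamiltonian, and let $f:\mathbb R^2\to\mathbb C$ satisfy $\iint|f|\,e^{(|t_1|+|t_2|)/\beta}\rd t_1\rd t_2=W$. With probability at least $1-\delta$, the quantities
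\[
\iint f(t_1,t_2)\,\tr\big[\rho\,\tau^G_{t_1}(Q_1)\,\tau^G_{t_2}(Q_2)\big]\rd t_1\rd t_2
\]
can be estimated within $\varepsilon$, for all Pauli strings $Q_1,Q_2$ of weight at most $\sk$, by single-copy measurements on $\poly(\beta)W^2\varepsilon^{-2}\log(n/\delta)$ copies.
\end{lemma}

\begin{proof}
\textbf{Decomposition by radius.} Write $\tau^G_{t_1}(Q_1)\tau^G_{t_2}(Q_2)=A_1\cdots A_{2\sk}$. Here $A_a$ is a single-qubit Pauli or identity operator on a qubit $j_a$, evolved for time $t_1$ if $a\le\sk$ and for time $t_2$ otherwise. Let $A_a^{(r)}$ be the same operator evolved only under the terms inside $\sB_G(j_a,r)$, and let $A_a^{(-1)}=0$. The omitted terms are $e^{-\lambda r}$-bounded around $j_a$, so Lemma~\ref{lem:real} gives
\[
\|A_a^{(r)}-A_a^{(r-1)}\|\le\tfrac12b_r\,e^{(|t_1|+|t_2|)/\beta},\qquad b_r=C\beta^{\sD+1}e^{-\lambda r}.
\]
Telescoping,
\[
A_1\cdots A_{2\sk}=\sum_{r\ge0}\sum_{l=1}^{2\sk}A_1^{(r)}\cdots A_{l-1}^{(r)}\big(A_l^{(r)}-A_l^{(r-1)}\big)A_{l+1}^{(r-1)}\cdots A_{2\sk}^{(r-1)} .
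\]
The $(r,l)$ summand has the form $b_re^{(|t_1|+|t_2|)/\beta}\,Y_1\cdots Y_{2\sk}$, where $Y_a$ is a contraction on $\sB_G(j_a,r)$. For fixed $r,l,t_1,t_2$, the operator $Y_a$ depends only on its \emph{label}: the position $a$, the qubit $j_a$ and the single-qubit operator.

\medskip\noindent\textbf{One summand.} Apply the Hadamard test to a block-encoding of a contraction $Y$, and measure the control qubit in one of the two transverse bases at random. This is an instrument with outcomes $\xi\in\{\pm2,\pm2\ii\}$, whose branches $\mathcal M_\xi$ satisfy $\sum_\xi\xi\,\mathcal M_\xi[\sigma]=Y\sigma$.

Fix $(r,l)$. For each copy, draw $(t_1,t_2)$ with density $|f|e^{(|t_1|+|t_2|)/\beta}/W$. The ball of one label meets the balls of at most $\nu=8\sk\cgr(1+2r)^{\sD}$ labels. Select each label independently with probability $1/\nu$, and run the instruments of the selected labels in order of decreasing position.

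Call a sequence of labels, one for each position, \emph{isolated} if all of them are selected and no other selected label has a ball that meets theirs. This event has a known probability, which is at least $\nu^{-2\sk}(1-1/\nu)^{2\sk\nu}\ge(4\nu)^{-2\sk}$. On this event the other instruments act on other qubits, so the product of the $2\sk$ outcomes has mean $\tr[\rho\,Y_1\cdots Y_{2\sk}]$. Multiply that product by $Wb_rf/|f|$ and by the indicator of isolation, and divide by the probability of isolation. For all $Q_1,Q_2$ simultaneously, this is an unbiased estimator of the $(r,l)$ contribution. Its magnitude is at most $B_r=CWb_r(1+r)^{2\sk\sD}$.

\medskip\noindent\textbf{Summing.} Allow the $(r,l)$ contribution an error $\varepsilon_r=\varepsilon/(4\sk(1+r)^2)$. These errors sum to less than $\varepsilon$. If $B_r\le\varepsilon_r$, estimate the contribution by $0$. Otherwise use $O(B_r^2\varepsilon_r^{-2}\log(n(1+r)/\delta))$ copies. This suffices by Hoeffding's inequality and a union bound. Because $b_r$ decays as $e^{-\lambda r}$ with $1/\lambda=O(\beta)$, the sum over $r$ and $l$ is as claimed.
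\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Choose $C_2$ so that $4e^{-C_2\beta}\le\varepsilon_0\sa^{-\sk}$. The given estimate then satisfies \eqref{eq:inv} at scale $\varepsilon_0$. Run rounds at the scales $\varepsilon_0,\varepsilon_0/2,\dots$ as long as the scale exceeds $\eta$. By Lemma~\ref{lem:round} the result is an $\eta$-estimate.

By \eqref{eq:filter}, for each $V$ the two terms in \eqref{eq:step} have, up to a phase, the form in Lemma~\ref{lem:corr}. The kernels are
\[
f(t_1,t_2)=\beta^{-1}\int p(t)\,\kappa(t_1-z_\mp)\,\kappa(t_2-z_+)\rd t ,
\]
and \eqref{eq:kappa} gives $W\le\eb$. The $r$th round from the end has scale at least $2^{r-1}\eta$, and we allow it failure probability $2^{-r}/200$. The total number of copies is
\[
\sum_{r\ge1}\eb\,4^{-r}\eta^{-2}(\log n+r)=\eb\eta^{-2}\log n .
\]
For the running time, each nonzero $Y_a$ is either a time-evolved Pauli operator or a rescaled difference of two. Such a difference has norm at most $1/2$ after rescaling, and on the levels that we measure, $1/b_r\le\poly(\beta,W,1/\eta)$. Hamiltonian simulation and uniform singular value amplification \cite{GSLW19} therefore block-encode it in polynomial time.
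\end{proof}

\section{Learning the structure without a lattice}\label{sec:general}

In this section $H$ is any bounded-degree Hamiltonian, and we prove Theorem~\ref{thm:general}. Define $\mathcal E(A)=\tr[\rho A^\dagger[H,A]]$. The following lemma is a localized version of Kosaki's variational formula for the relative entropy \cite{Kos86}.

\begin{lemma}[Energy as a maximum]\label{lem:var}
Fix $\varepsilon\in(0,1)$. Let $A$ have norm at most $1$ and be supported on a set $S$ of at most $\sk\sd$ qubits. There is an explicit set $\mathcal O_A$ of $n^{\eb}$ observables, each of norm $\eb$ and acting on $\eb$ qubits, such that for every bounded-degree $H$,
\[
\Big|\max_{O\in\mathcal O_A}\tr[\rho O]-\mathcal E(A)\Big|\le\varepsilon .
\]
The implied constants depend only on $\sk,\sd,\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be a large constant and $a>0$ a small one. Let $\xi$ be a logistic random variable with distribution function $y_0(x)=1/(1+e^{-\beta x})$. It has mean $0$ and variance at most $4$. Let $\xi'$ be an independent Gaussian of mean $a$ and variance $2a/\beta$, and let $y$ be the distribution function of $\xi+\xi'$. For a Hamiltonian $G$, with $\operatorname{ad}_G=[G,\cdot\,]$, define
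\[
Y_\omega=y(\operatorname{ad}_G-\omega)A,\qquad
O_G=\Omega'A^\dagger A-\int_{-\Omega'}^{\Omega'}\Big((A-Y_\omega)^\dagger(A-Y_\omega)+e^{\beta\omega}Y_\omega Y_\omega^\dagger\Big)\rd\omega .
\]

\medskip\noindent\textbf{Step 1: No guess overshoots.} Work in an eigenbasis of $H$. Let $p_s$ be the eigenvalues of $\rho$, and let $\nu_{rs}$ be the energy of state $r$ minus that of state $s$, so $p_r=p_se^{-\beta\nu_{rs}}$. For complex $u,v$ and real $x$,
\[
|u-v|^2+e^{-\beta x}|v|^2=(1-y_0(x))|u|^2+(1+e^{-\beta x})\,|v-y_0(x)u|^2 .
\]
Apply this with $u=A_{rs}$, $v=(Y_\omega)_{rs}$ and $x=\nu_{rs}-\omega$. We get
\begin{align*}
\tr[\rho O_G]&=\sum_{r,s}p_s|A_{rs}|^2\int_{-\Omega'}^{\Omega'}\big(y_0(\nu_{rs}-\omega)-\tfrac12\big)\rd\omega-\Delta_G,\\
\Delta_G&=\sum_{r,s}p_s\int_{-\Omega'}^{\Omega'}\big(1+e^{-\beta(\nu_{rs}-\omega)}\big)\big|(Y_\omega)_{rs}-y_0(\nu_{rs}-\omega)A_{rs}\big|^2\rd\omega\ \ge\ 0 .
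\end{align*}
The integral in the first line is the mean of $\nu_{rs}-\xi$ clipped to $[-\Omega',\Omega']$. It differs from $\nu_{rs}$ by at most $(\nu_{rs}^2+4)/\Omega'$. The weights $p_s|A_{rs}|^2$ have total mass at most $1$. Under them, $\nu_{rs}$ has first moment $\mathcal E(A)$ and second moment at most $\|[H,A]\|^2\le C$. So for large $\Omega'$, every $G$ satisfies
\begin{equation}\label{eq:over}
\big|\tr[\rho O_G]+\Delta_G-\mathcal E(A)\big|\le\varepsilon/3 .
\end{equation}

\medskip\noindent\textbf{Step 2: The true Hamiltonian is nearly tight.} We have $y_0(x)\le e^{\beta x}$ and $\BE e^{-\beta\xi'}=1$. Hence both $y_0(x)$ and $y(x)=\BE\,y_0(x-\xi')$ lie in $[0,\min(1,e^{\beta x})]$, and so $(1+e^{-\beta x})|y-y_0|\le2$. For $G=H$ we have $(Y_\omega)_{rs}=y(\nu_{rs}-\omega)A_{rs}$. Therefore, for small $a$,
\[
\Delta_H\le2\int_{\mathbb R}|y-y_0|\rd x\le2\,\BE|\xi'|\le2(a+\sqrt{2a})\le\varepsilon/3 .
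\]

\medskip\noindent\textbf{Step 3: Truncation.} Let $\varphi(t)=\BE e^{-\ii t(\xi+\xi')}$, so $|\varphi(t)|\le e^{-at^2/\beta}$. Fourier inversion of $y'$ gives
\[
Y_\omega=y(-\omega)A+\int_{\mathbb R}\varphi(t)e^{-\ii\omega t}\,\frac{\tau_t^G(A)-A}{2\pi\ii t}\rd t .
\]
For bounded-degree $G$ this shows $\|Y_\omega\|=O(\sqrt\beta)$, and so $\|O_G\|\le\eb$.

Let $G^*$ keep the terms of $H$ within distance $L$ of $S$, with coefficients rounded toward zero to multiples of $2^{-L}$. At distance $r$ from $S$, the difference $H-G^*$ has at most $C(\sk\sd)^r$ terms, each of magnitude at most $2^{r-L}$. Lemma~\ref{lem:LR} with $e^\gamma=4\sk\sd$ gives $\|[H-G^*,\tau^H_t(A)]\|\le C2^{-L}e^{v_\gamma|t|}$. By Duhamel's formula \eqref{eq:duhamel}, $\|\tau_t^H(A)-\tau_t^{G^*}(A)\|\le C2^{-L}|t|e^{v_\gamma|t|}$. Since $\int e^{-at^2/\beta+v_\gamma|t|}\rd t\le\eb$, we obtain
\[
\|O_H-O_{G^*}\|\le\eb2^{-L}\le\varepsilon/3\qquad\text{for some }L=O(\beta).
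\]
The number of terms of $G^*$ is at most a known bound $\eb$. Let $\mathcal O_A$ consist of the $O_G$ for all bounded-degree $G$ with at most that many terms and coefficients in $2^{-L}\mathbb Z$. By \eqref{eq:over}, every member has mean at most $\mathcal E(A)+\varepsilon$. By all three steps, $O_{G^*}$ has mean at least $\mathcal E(A)-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We find the terms of weight $\sk,\sk-1,\dots,1$ in turn, using fresh copies for each weight. Fix $P$, and suppose that all terms of larger weight are known. Let $S$ be the union of $\supp P$ with the supports of those known terms whose support contains $\supp P$. Then $|S|\le\sk\sd$.

Let $V$ be a uniformly random Pauli string on $S$. Identity \eqref{eq:twirl} holds with $H$ in place of $U$, and by the choice of $S$ only $Q=I$ contributes. So $\BE_VVP[H,V]=h_PI$. Let $A_\pm=\frac12(1\pm P)V$. Since $\operatorname{ad}_H$ is self-adjoint for the inner product $\tr[\rho X^\dagger Y]$, polarization gives
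\[
h_P=\BE_V\big[\mathcal E(A_+)-\mathcal E(A_-)\big].
\]

Apply Lemma~\ref{lem:var} with $\varepsilon=\hmin/21$ to the constantly many operators $A=A_\pm$. The family $\CF_P$ has one query for each choice of a sign $s$ and of one $O_A\in\mathcal O_A$ for every such $A$. That query consists of
\[
\hmin I-s\,\BE_V[O_{A_+}-O_{A_-}]\qquad\text{and}\qquad O-O_A\quad\text{for all $A$ and all }O\in\mathcal O_A .
\]
If $|h_P|\ge\hmin$, choose $s=\operatorname{sign}h_P$ and let each $O_A$ be a maximizer. Then all these observables have mean at most $2\varepsilon$. Conversely, suppose that in some query all means are at most $6\varepsilon$. Then each $\tr[\rho O_A]$ is within $7\varepsilon$ of $\mathcal E(A)$, so $|h_P|\ge\hmin-20\varepsilon>0$.

Divide all the observables by a common norm bound $B=\eb$, and set $\theta=2\varepsilon/B$. Then $\CF_P$ is positive if $h_P\ne0$ and negative if $h_P=0$. There are $n^{\eb}$ observables in total. Lemma~\ref{lem:gapped} with $\delta=0.01/\sk$, together with Remark~\ref{rmk:impl}, completes the proof.
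\end{proof}

\appendix

\section{Locality estimates}\label{app:loc}

Let $\phi(t)=(1+|t|)^{\sD}e^{|t|/2\beta}$. Note that $(1+|t|)\phi(t)\le C\beta^{\sD+1}e^{|t|/\beta}$.

\begin{lemma}[Real-time perturbations]\label{lem:real}
Under the hypotheses of Lemma~\ref{lem:filter}, for real $t$,
\[
\|[U,\tau^G_t(X)]\|\le CE\phi(t),
\]
and both $\|[U,\tau_t^G(X)-X]\|$ and $\|\tau_t^G(X)-\tau_t^{G-U}(X)\|$ are at most $CE|t|\phi(t)$.
\end{lemma}

\begin{proof}
Write $r_j=\dist_G(S,j)$. Terms of $U$ at infinite distance from $S$ commute with $\tau_t^G(X)$. Assign each other term to a closest qubit of its support. By Lemma~\ref{lem:LR} and $\lambda\le1/2$,
\[
\|[U,\tau^G_t(X)]\|\le CE\sum_{j:\,r_j<\infty}e^{\lambda r_j}\min\big(1,e^{v_1|t|-r_j}\big)
\le CEe^{\lambda v_1|t|}\sum_j\min\big(1,e^{(v_1|t|-r_j)/2}\big).
\]
By polynomial growth, the last sum is at most $C(1+|t|)^{\sD}$. This proves the first bound, for supports of any constant size.

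Next, $\tau_t^G(X)-X=\ii\int_0^t\tau^G_s([G,X])\rd s$. The operator $[G,X]$ has constant norm and is supported within distance $1$ of $S$, and $U$ is $2E$-bounded around that set. So the second bound follows from the first. So does the third, by Duhamel's formula
\begin{equation}\label{eq:duhamel}
\tau_t^G(X)-\tau_t^{G-U}(X)=\ii\int_0^t\tau^{G-U}_{t-s}\big([U,\tau_s^G(X)]\big)\rd s .
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The interval $|t|\le1/\Omega$ shows that the normalizing integral of $\kappa$ is at least $1/(C\Omega)$. Also $e^{-t^2/\beta+|t|/2\beta}\le2$. Substituting $s=\Omega t$,
\[
\int\kappa(t)|t|\phi(t)\rd t\le\frac C\Omega\int\Big(\frac{\sin s}s\Big)^{2\sD+4}|s|(1+|s|)^{\sD}\rd s\le\frac C\Omega .
\]
Part (a) follows from this, Lemma~\ref{lem:real}, and $\|\tau_t^G(X)-X\|\le C|t|$.

For complex $z$ we have $|\sin z/z|\le e^{|\operatorname{Im}z|}$. Hence
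\begin{equation}\label{eq:kappa}
|\kappa(s+\ii y)|\le e^{C\Omega\beta}e^{-s^2/\beta}\qquad\text{for }|y|\le\beta/2 .
\end{equation}
Insert \eqref{eq:kappa} and Lemma~\ref{lem:real} into \eqref{eq:filter}. Part (b) then follows from $\int e^{-(s-t)^2/\beta}e^{|s|/\beta}\rd s\le C\sqrt\beta\,e^{|t|/\beta}$.
\end{proof}

\section{The lower bound}\label{app:lower}

Bounds of this kind are known \cite{SW12,HKT24}. We include the short argument to show that it applies to exact recovery under the promise on $\hmin$.

\begin{lemma}\label{lem:lower}
There is a universal $c>0$ such that the following holds for all $n\ge3$, $\beta>0$ and $x\in(0,1]$. Any algorithm that, with probability at least $0.99$, recovers $\Gamma_H$ for lattice Hamiltonians with $\hmin=x$, or learns their coefficients within $x/3$, uses at least $c\,e^{2\beta}(\beta x)^{-2}\log n$ copies.
\end{lemma}

\begin{proof}
Let $H_0=-\sum_iZ_i$ and $H_{ab}=H_0-xZ_aZ_b$. Either kind of algorithm identifies the pair $\{a,b\}$. All these Gibbs states are diagonal, so the copies are classical samples.

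Under the distribution proportional to $e^{-\beta H_0+uZ_aZ_b}$ with $u\ge0$, the event $Z_aZ_b=-1$ has probability at most $1/\cosh2\beta\le2e^{-2\beta}$. So $\operatorname{Var}_u(Z_aZ_b)\le8e^{-2\beta}$, and the relative entropy of the Gibbs states is
\[
D(\rho_{ab}\,\|\,\rho_0)=\int_0^{\beta x}u\operatorname{Var}_u(Z_aZ_b)\rd u\le4\beta^2x^2e^{-2\beta}.
\]
For a uniformly random pair, Fano's inequality shows that $N$ copies can suffice only if $4N\beta^2x^2e^{-2\beta}\ge0.99\ln\binom n2-\ln2$.
\end{proof}

\end{document}
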